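# Four Masks Are Necessary and Sufficient for Phaseless Super-Resolution in the Continuous Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phaseless super-resolution, a sum of $k$ off-grid Dirac impulses is to be found from the magnitudes of its $n$ lowest masked Fourier coefficients. Cho *et al.* [1] did this with three masks, for separated impulses whose Fourier coefficients are all nonzero. We show that without an assumption on the amplitudes, the number of masks needed is exactly four. With four explicit masks, an iterative algorithm recovers every signal supported in $[\gamma,1-\gamma]$ from $O(k)$ magnitudes, for any fixed $\gamma>0$ and with no separation. On the whole circle, the same masks distinguish all signals with separation at least $C\log^2 n/n$, and a restriction on the locations is needed only around one point. No three masks can do either.

## 1. Introduction

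Many optical instruments record intensities over a limited band, so that both the phase and the fine detail of the object are lost. When the phase is available, separated impulses can be located from the low band by convex programming [2, 3]. When it is not, one can measure the object through several masks.

The authors of [4] used masks and semidefinite programming (SDP) for impulses on a grid. The authors of [1] removed the grid. Their guarantee passes the phase from each Fourier coefficient to the next, and therefore requires that none vanish. Without masks, the methods of [5, 6] use on the order of $k^2$ samples and apply to generic signals. The authors of [7] recover every $k$-sparse measure from $O(k)$ magnitudes. Their measurements interfere pairs of samples along an expander graph and do not come from a fixed list of masks.

In this paper we determine how many masks are needed when the amplitudes are arbitrary. Three masks always fail (Proposition 4.1). Four fixed masks allow efficient recovery from $O(k)$ magnitudes, however close the impulses are, if the support leaves a margin at the ends of the interval (Theorem 4.2). Without a margin, they give uniqueness at a bandwidth within a factor $O(\log^2 n)$ of that in [1] (Theorem 4.3).

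Our masks are built from an exponential filter, which was proposed for phase retrieval in [8, 9]. It reveals the modulus of the Fourier transform on two parallel lines, and uniqueness from complete lines is well understood; see [10]. The difficulty here is that we have only a finite window of samples, far fewer than the roughly $k^2$ terms of the intensity. On the whole circle, the samples are also at the critical rate.

Our algorithm is not the SDP of [1], and our constants are not optimized. We prove no efficient algorithm for the setting of Theorem 4.3, and our bound on noise amplification is exponential in $n$.

**Notations:** The superscript $*$ denotes conjugation, $\mathcal N=\{0,\dots,n-1\}$, and $\mathbb D_R=\{\xi\in\mathbb C:|\xi|\le R\}$. For an entire function $F$, put $F^\#(\xi)=F(\xi^*)^*$. The *exponents* of $\sum_j b_je^{i\lambda_j\xi}$ are the numbers $\lambda_j$. Complex powers use the principal logarithm. The letter $C$ denotes positive absolute constants that may change from one occurrence to the next.

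## 2. Problem Formulation and Background

The signal and its Fourier transform are
$$x(t)=\sum_{j=1}^k c_j\delta(t-t_j),\qquad X(\xi)=\sum_{j=1}^k c_je^{-i2\pi\xi t_j},$$
with $c_j\in\mathbb C$ and distinct $t_j\in[0,1)$. Write $X_l=X(l)$, and let $\Delta_t$ be the smallest cyclic distance between two locations. As in [1], a mask $D_r:[0,1)\to\mathbb C$ yields the measurements
$$Z[r,l]=\Big|\sum_j D_r(t_j)c_je^{-i2\pi lt_j}\Big|,\qquad l\in\mathcal N. \tag{2.1}$$
We want to find $x$ up to a global phase.

The main theorem of [1] uses $|X_l|$, $|X_l+X_{l+1}|$ and $|X_l-iX_{l+1}|$. It states that an SDP recovers $x$ if $\Delta_t\ge4/n$ and $X_l\neq0$ for all $l\in\mathcal N$. The last hypothesis cannot simply be deleted: the signals $\delta(t-\tau)+\delta(t-\tau-\frac12)$ give the same data for all $\tau\in[0,\frac12)$.

For the whole circle we use a weaker condition than separation. For $0<\Delta\le1$, let $\mathcal S_\Delta$ be the set of signals with
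$$\#\{j:\min(t_j,1-t_j)<p\Delta/2\}\le p,\qquad p=1,2,\dots \tag{2.2}$$
Every signal with $\Delta_t\ge\Delta$ lies in $\mathcal S_\Delta$. Members of $\mathcal S_\Delta$ have at most $2/\Delta$ impulses, which may be arbitrarily close to each other away from the point $0$.

## 3. Phaseless Super-Resolution with Four Masks

We use the following masks, which depend on neither $n$ nor $k$:
$$D_1(t)=1,\quad D_2(t)=e^{-i\pi t},\quad D_3(t)=e^{\pi t},\quad D_4(t)=e^{(1-i)\pi t}. \tag{3.1}$$
They measure $|X|$ at $l$, $l+\frac12$, $l+\frac i2$ and $l+\frac{1+i}2$. Thus they give half-integer samples of the two *intensities*
$$I_a(\xi)=X(\xi+ia/2)\,X^\#(\xi-ia/2),\qquad a=0,1.$$
These functions are entire and real on the real axis, and
$$X(\xi+i)\,I_0(\xi)=X(\xi)\,I_1(\xi+i/2). \tag{3.2}$$

From now on we center the band: we shift $\mathcal N$ by $-\lfloor n/2\rfloor$ and absorb the resulting unimodular factors into the $c_j$. Put $L=\lfloor n/4\rfloor+\frac14$. Our hypotheses will imply $n\ge10$. Then $L\ge n/5$, and $I_0,I_1$ are known on $\frac12\mathbb Z\cap[-L,L]$.

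For a zero-free entire function $\Omega$, define
$$S_\Omega H(\xi)=\sum_{s\in\frac12\mathbb Z,\ |s|<L}H(s)\,\frac{\Omega(s)}{\Omega(\xi)}\,\frac{\sin2\pi(\xi-s)}{2\pi(\xi-s)}.$$
The following contour estimate is standard; see [11] for Gaussian $\Omega$.

**Proposition 3.1.** *Let $H$ be entire, $h\ge1$, and $\mathcal R=\{|\mathrm{Re}\,\zeta|\le L,\ |\mathrm{Im}\,\zeta|\le h\}$. For $\xi$ in the interior of $\mathcal R$,*
$$|H(\xi)-S_\Omega H(\xi)|\le\frac{3(L+h)\,e^{2\pi|\mathrm{Im}\,\xi|}}{|\Omega(\xi)|\operatorname{dist}(\xi,\partial\mathcal R)}\ \max_{\zeta\in\partial\mathcal R}|H(\zeta)\Omega(\zeta)|e^{-2\pi|\mathrm{Im}\,\zeta|}.$$

*Proof.* By the residue theorem,
$$H(\xi)-S_\Omega H(\xi)=\frac{\sin2\pi\xi}{2\pi i\,\Omega(\xi)}\oint_{\partial\mathcal R}\frac{H(\zeta)\Omega(\zeta)\,d\zeta}{(\zeta-\xi)\sin2\pi\zeta}.$$
On $\partial\mathcal R$ we have $|\sin2\pi\zeta|\ge\frac14e^{2\pi|\mathrm{Im}\,\zeta|}$. ∎

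Suppose now that all $t_j\in[\gamma,1-\gamma]$. Then $X(\xi)=\sum_jc_jz_j^{-i\xi}$, where the nodes $z_j=e^{2\pi t_j}$ lie in $\Sigma=[e^{2\pi\gamma},e^{2\pi(1-\gamma)}]$. Our algorithm interpolates the intensities, uses (3.2) to obtain samples of $X$ with their phases, and applies a regularized form of Prony's method.

Take $\Omega(\xi)=e^{-\pi\gamma\xi^2/L}$, start from $\tilde X=0$, and repeat the following round.

1. Let $\tilde I_a$ be the intensities of $\tilde X$. Set $\hat I_a=\tilde I_a+S_\Omega(I_a-\tilde I_a)$.

2. Choose $u\in\{0,\frac{2k}n,\frac{4k}n,\dots,2k\}$ to maximize $\min_{0\le j<2k}|\hat I_0(u+ij)|$. Set
$$\mu_0=|\hat I_0(u)|^{1/2},\qquad \mu_{j+1}=\mu_j\,\frac{\hat I_1(u+ij+i/2)}{\hat I_0(u+ij)}\quad(0\le j\le 2k-2).$$

3. Among monic polynomials $P(z)=\sum_{m=0}^kP_mz^m$ whose coefficient vector has Euclidean norm at most $600^k$, minimize $\sum_{j=0}^{k-1}|\sum_mP_m\mu_{j+m}|^2$. Put
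$$Q(z)=\sum_{0\le j<m\le k}P_m\mu_jz^{m-1-j}.$$

4. Among $k+1$ equally spaced numbers $\rho$ from $\gamma/4$ to $\gamma/2$, choose one maximizing $\prod_w|\rho-\operatorname{dist}(w,\Sigma)|$, where $w$ runs over the roots of $P$ with multiplicity. With $\Gamma=\{z:\operatorname{dist}(z,\Sigma)=\rho\}$, set
$$\tilde X(\xi)=\frac1{2\pi i}\oint_\Gamma z^{-i(\xi-u)}\frac{Q(z)}{P(z)}\,dz.$$

The last integral is a sum of at most $k$ residues. A round therefore takes one norm-constrained least-squares problem, one root computation, and polynomially many arithmetic operations and evaluations of elementary functions.

## 4. Performance Analysis

We begin with the lower bound, then analyze the algorithm, and finally treat the whole circle. The supporting lemmas are in the Appendix.

**Proposition 4.1.** *For any three masks, there are two signals supported on $\{0.1,0.3,0.5,0.7,0.9\}$ that are not equal up to a global phase and have the same measurements (2.1) for every integer $l$.*

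*Proof.* On this support $Z[r,l+5]=Z[r,l]$, so the data are the magnitudes of $15$ linear forms on $\mathbb C^5$. By [12, Proposition 5.4], if $M-1$ is a power of two, the magnitudes of $4M-5$ linear forms never determine all vectors of $\mathbb C^M$ up to phase. Take $M=5$. ∎

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $0<\gamma\le\frac14$, let $x\ne0$ have at most $k$ impulses, all in $[\gamma,1-\gamma]$, and let*
$$n\ge C_0\,k\,\gamma^{-1}\log(1/\gamma).$$
*Given the measurements from the masks (3.1), the estimate after $T$ rounds satisfies*
$$\min_\phi\max_{l\in\mathcal N}|\tilde X(l)-e^{i\phi}X_l|\le e^{-\gamma n(T-6)/10}\sum_j|c_j|. \tag{4.1}$$
*In particular, $x$ is determined up to a global phase among all such signals. If $x$ has exactly $k$ impulses, the roots of $P$ converge geometrically to the points $e^{2\pi t_j}$.*

*Proof.* Put $B=\gamma^{-k}\ge4^k$, so that $e^{\gamma n}\ge B^{C_0}$. The algorithm is homogeneous, so we may assume $\max_{0\le j<k}|X(ij)|=1$. Lemma 5.1 then gives $|X|\le B^C$ on $\mathbb D_{36k}$. We measure the error of an estimate by
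$$\epsilon=\max_{a=0,1}\sup_{\xi\in\mathbb C}\frac{|I_a(\xi)-\tilde I_a(\xi)|}{E(\xi)},\qquad E(\xi)=e^{2\pi(1-\gamma)|\mathrm{Im}\,\xi|+2\gamma|\mathrm{Re}\,\xi|}.$$

*An integral representation.* Take any $u\in[0,2k]$, any phase $\phi$, and any contour $\Gamma$ allowed in Step 4. With $b_j=e^{i\phi}c_jz_j^{-iu}$,
$$e^{i\phi}X(\xi)=\frac1{2\pi i}\oint_\Gamma z^{-i(\xi-u)}G(z)\,dz,\qquad G(z)=\sum_j\frac{b_j}{z-z_j}. \tag{4.2}$$
We have $\sum_jb_jz_j^m=e^{i\phi}X(u+im)$. Lemma 5.1, applied to $w\mapsto1/(z-w)$ on the $\gamma/8$-neighborhood of $\Sigma$, therefore gives $|G|\le B^C$ on $\Gamma$.

For $z\in\Gamma$, the number $\log z$ lies within $\gamma$ of $[2\pi\gamma,2\pi(1-\gamma)]$. Hence
$$|z^{-i\xi}(z'^*)^{i\xi}|\le E(\xi),\qquad z,z'\in\Gamma. \tag{4.3}$$
Writing the intensities as double integrals by (4.2), we see that the initial estimate $\tilde X=0$ has $\epsilon\le B^C$. We now follow one round in which $\epsilon$ is at most its initial value.

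*Step 1.* Apply Proposition 3.1 with $h=L$ and $H=I_a-\tilde I_a$. For $\zeta=v+iw\in\partial\mathcal R$, either $|v|=L$ or $|w|=L$. Thus
$$E(\zeta)|\Omega(\zeta)|e^{-2\pi|w|}\le e^{\gamma(2L-\pi|w|-\pi v^2/L)}\le e^{-\gamma L}.$$
Since $L\ge6k$, it follows that
$$|\hat I_a-I_a|\le\sigma:=B^Ce^{-\gamma L}\epsilon\quad\text{on }\mathbb D_{3k}.$$
By taking $C_0$ large, we can make $\sigma$ smaller than any prescribed negative power of $B$.

*Step 2.* Apply Lemma 5.2 to $X/B^C$ with $R=2k$ and $N=n$. It gives a candidate $u$ with $|X(u+iv)|\ge B^{-C}$ for $|v|\le2k$. For this candidate, $|I_0(u+ij)|\ge B^{-C}$ for $0\le j<2k$. As $\sigma$ is small, such a bound also holds for the $u$ that the algorithm selects.

Both $X$ and $X^\#$ are at most $B^C$ in modulus at the points $u+ij$, so both are also at least $B^{-C}$ there. Hence $|I_1(u+ij+i/2)|\ge B^{-C}$ for $j\le2k-2$. Each of the at most $4k$ factors defining $\mu_j$ therefore has relative error at most $B^C\sigma$. Choose $\phi$ with $e^{i\phi}X(u)>0$. Then (3.2) gives
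$$\Big|\mu_m-\sum_jb_jz_j^m\Big|\le B^C\sigma,\qquad 0\le m<2k. \tag{4.4}$$

*Step 3.* A monic polynomial of degree $k$ whose roots lie in $\Sigma$ and include all $z_j$ is feasible, because $1+e^{2\pi}<600$. By (4.4), its residual has norm at most $B^C\sigma$. The same then holds for the minimizer $P$. Using (4.4) again,
$$\Big|\sum_jb_jP(z_j)z_j^m\Big|\le B^C\sigma,\qquad0\le m<k. \tag{4.5}$$
For $z\in\Gamma$, (4.4) also shows that $Q(z)$ is within $B^C\sigma$ of
$$\sum_jb_j\frac{P(z)-P(z_j)}{z-z_j}=P(z)G(z)-\sum_j\frac{b_jP(z_j)}{z-z_j}.$$
The last sum is at most $B^C\sigma$ in modulus, by (4.5) and Lemma 5.1.

*Step 4.* Distance to $\Sigma$ is $1$-Lipschitz, so (5.2) gives $|P|\ge(\gamma/(16e))^k$ on the selected contour. Consequently $|Q/P-G|\le B^C\sigma$ on $\Gamma$. By (4.2) and (4.3), the new error is at most
$$B^C\sigma\le B^Ce^{-\gamma n/5}\epsilon\le e^{-\gamma n/10}\epsilon$$
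when $C_0$ is large. The argument therefore applies to every round.

In round $T$ we have $\sigma\le B^Ce^{-\gamma nT/10}$. On $\Gamma$ we have $|z^{-il}|\le e^{\gamma n/2}$ for $l\in\mathcal N$, and our normalization gives $1\le e^{2\pi k}\sum|c_j|$. Comparing $\tilde X$ with (4.2) proves (4.1).

Two signals with the same data admit the same iterates. They therefore have the same $X_l$, $l\in\mathcal N$, up to one phase. Since $n\ge2k$, the invertibility of Vandermonde matrices shows that the signals agree up to that phase.

Finally, with exactly $k$ impulses, (4.5) forces $P(z_j)\to0$ geometrically for every $j$. Thus $P\to\prod_j(z-z_j)$ geometrically, and this limit has simple roots. ∎

For fixed $\gamma$, the order $n=O(k)$ is optimal, since the signal has $3k-1$ real parameters. By Proposition 4.1, the number of masks is optimal whenever $k\ge5$ and $\gamma\le0.1$.

Without a margin, the gain $e^{-\gamma L}$ in Step 1 disappears. We recover a gain by moving far into the upper half-plane, where impulses near the ends of $[0,1)$ are weighted most heavily and (2.2) applies.

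**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $C_0\log^2n/n\le\Delta\le1$. Suppose that $x,y\in\mathcal S_\Delta$ and that their squared measurements from the masks (3.1) differ entrywise by at most $\varepsilon$. Then*
$$\max_{l,l'\in\mathcal N}|X_lX_{l'}^*-Y_lY_{l'}^*|\le e^{C_0n}\varepsilon .$$
*In particular, signals in $\mathcal S_\Delta$ with equal measurements agree up to a global phase. This includes all signals with $\Delta_t\ge\Delta$, whatever their amplitudes.*

*Proof.* Let $H_a$ be the difference of the intensities $I_a$ of $x$ and $y$, and put
$$K(\xi,\zeta)=e^{i2\pi\xi}\big(X(\xi)X^\#(\zeta)-Y(\xi)Y^\#(\zeta)\big).$$
Then $|H_a(\xi^*)|=|H_a(\xi)|$, and
$$|H_a(\xi)|e^{-2\pi\,\mathrm{Im}\,\xi}=e^{\pi a}|K(\xi+ia/2,\xi-ia/2)|. \tag{4.6}$$
Let $b=\pi\Delta$ and $R=\lceil C_1/\Delta\rceil$, with $C_1$ from Lemma 5.4. Define
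$$m(\eta)=\max_{\xi,\zeta\in\mathbb D_R}|K(i\eta+\xi,i\eta+\zeta)|.$$

*Decay of $K$.* The exponents of $K$ are $2\pi(1-t)$ in the first variable and $2\pi t$ in the second, where $t$ runs over both supports. By (2.2), each list has at most $2p$ members below $pb$, and at most $4/\Delta\le R$ members in all.

No term of $K$ has both exponents below $b$. Such a term would come from two distinct impulses of the same signal, both within $\Delta/2$ of $0$.

Apply Lemma 5.4 in each variable, after rescaling by $b$. The part of $K$ that is low in both variables vanishes, so
$$|K(i\eta+\xi,i\eta+\zeta)|\le Cn\,e^{-bv/8}\,m(\eta). \tag{4.7}$$
This holds whenever $\xi,\zeta$ have real parts in $[-w,w]$ and imaginary parts in $[v,n]$, with $w\le n$ and $bv\ge C_1\log(2+bw)$.

*Parameters.* The product $bR$ lies between two absolute constants. We can therefore choose $S=CR$ with $b(S-18R)\ge C_1\log(2+18bR)$. With $\theta$ from Lemma 5.3, set
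$$J=\lceil\theta^{-1}\log n\rceil,\qquad m_*=m(JS),\qquad h=A\Delta^{-1}\log n .$$
Here $A$ is a large constant, on which the constants $C$ do not depend. For large $A$ we have $JS+18R\le h/2$. Taking $C_0\ge10A$ ensures $L\ge2h\log n$, and also that $n$ is large. Applying (5.1) in each variable gives
$$|K(\xi,\zeta)|\le e^{Cn}m_*,\qquad \xi,\zeta\in\mathbb D_{2n}. \tag{4.8}$$

*Use of the data.* Apply Proposition 3.1 to $H_a$ with $\Omega(\zeta)=\exp(-\cosh(\zeta/h))$. This weight satisfies:

- $|\Omega|\le1$ on $\mathcal R$;
- $|\Omega|\le e^{-n^2/4}$ on the vertical sides of $\mathcal R$;
- $|\Omega|\ge e^{-2}$ on the part of $\mathcal R$ where $|\mathrm{Re}\,\zeta|\le h$.

On the horizontal sides, use (4.6) and (4.7) with $\eta=JS$, $v=h/2$ and $w=L$. This gives
$$|H_a(\zeta)\Omega(\zeta)|e^{-2\pi|\mathrm{Im}\,\zeta|}\le Cn^{1-A/6}m_* .$$
The same bound holds on the vertical sides by (4.8), because $e^{Cn-n^2/4}\le e^{-n}\le n^{-A/6}$. The hypothesis on the data gives $|S_\Omega H_a(\xi)|\le Cn\varepsilon e^{2\pi|\mathrm{Im}\,\xi|}$ for $\xi\in\mathcal R$ with $|\mathrm{Re}\,\xi|\le h$. Returning to $K$ by (4.6), we obtain
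$$|K(\zeta,\zeta)|,\ |K(\zeta+i,\zeta)|\le\sigma:=Cn^2\big(\varepsilon+n^{-A/6}m_*\big) \tag{4.9}$$
for $|\mathrm{Re}\,\zeta|\le h$ and $0\le\mathrm{Im}\,\zeta\le h/2$.

*Iteration in the height.* Let $0\le j<J$. By (4.7), $|K|\le Cn\,m(jS)$ when both variables are within $18R$ of $i(j+1)S$. Lemma 5.3, centered at that point, and (4.9) give
$$m((j+1)S)\le Cn\,m(jS)^{1-\theta}\sigma^\theta .$$
Iterating,
$$m_*\le(Cn)^{1/\theta}\,m(0)^\kappa\,\sigma^{1-\kappa},\qquad \kappa=(1-\theta)^J\le1/n .$$
By (4.8), $m(0)^\kappa\le Cm_*^\kappa$. Hence
$$m_*\le n^C\sigma\le n^C\varepsilon+n^{C-A/6}m_* .$$
Fix $A$ so large that the last coefficient is at most $\frac12$. Then $m_*\le2n^C\varepsilon$, and (4.8) proves the stated bound.

If $\varepsilon=0$, then $X_l=e^{i\phi}Y_l$ on $\mathcal N$ for some $\phi$. The measure $x-e^{i\phi}y$ has at most $4/\Delta\le n$ impulses and $n$ consecutive vanishing Fourier coefficients, so it is zero. ∎

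Proposition 4.1 shows that three masks cannot give this conclusion for any $\Delta\le\frac15$.

## 5. Appendix

### 5.1. Growth and minimum modulus

The next two lemmas are versions of classical estimates of Turán [13] and Cartan [14, Lecture 11].

**Lemma 5.1.** *Let at most $d$ points $z_j$ lie in a segment $\Sigma\subset[e^{-2\pi},e^{2\pi}]$. Let $\varphi$ be holomorphic and bounded by $M$ on the $\rho$-neighborhood of $\Sigma$, where $0<\rho\le1$. Then*
$$\Big|\sum_jb_j\varphi(z_j)\Big|\le(C/\rho)^dM\max_{0\le m<d}\Big|\sum_jb_jz_j^m\Big|.$$
*Consequently, if $f$ is an exponential sum with at most $d$ exponents, all in $[-2\pi,2\pi]$, then*
$$|f(\xi+w)|\le e^{C(d+|w|)}\max_{0\le m<d}|f(\xi+im)|,\qquad \xi,w\in\mathbb C. \tag{5.1}$$

*Proof.* Replace $\varphi$ by its Newton interpolation polynomial at the $z_j$. The divided difference of order $m$ is at most $\max_\Sigma|\varphi^{(m)}|/m!\le M\rho^{-m}$. The coefficients of the corresponding basis polynomial have absolute sum at most $600^m$. Summing over $m$ proves the first claim.

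For (5.1), take $z_j=e^{-\lambda_j}$, $\varphi(z)=z^{-iw}$ and $\rho=e^{-2\pi}/2$. ∎

We also use an elementary fact. If $P$ is monic of degree $m\le N$, and $\mathcal G$ consists of $N+1$ equally spaced points spanning an interval of length $R$, then
$$\max_{\mathcal G}|P|\ge\big(R/(4e)\big)^m. \tag{5.2}$$
For $m\ge1$, take the $m$-th finite difference with step $s=\lfloor N/m\rfloor R/N\ge R/(2m)$. It equals $m!\,s^m\ge(R/(2e))^m$, and it is at most $2^m\max_{\mathcal G}|P|$.

**Lemma 5.2.** *Let $W$ be entire, with $|W|\le1$ on $\mathbb D_{18R}$ and $|W(w_0)|\ge\nu>0$ for some $w_0\in\mathbb D_{2R}$. Let $N\ge\frac32\log(1/\nu)$ be a positive integer. Then some $u\in\{0,R/N,\dots,R\}$ satisfies*
$$|W(u+iv)|\ge\nu^{11}\quad\text{for all }v\in[-R,R].$$
*The same holds with the roles of the real and imaginary parts exchanged.*

*Proof.* Let $a_1,\dots,a_m$ be the zeros of $W$ in $|\xi-w_0|<8R$. Jensen's formula on the disc of radius $16R$ gives $m\le\log_2(1/\nu)\le N$.

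Divide $W$ by the Blaschke product of these zeros for the disc $|\xi-w_0|<8R$. The quotient is zero-free, bounded by $1$, and at least $\nu$ in modulus at $w_0$. By Harnack's inequality, its modulus is at least $\nu^3$ for $|\xi-w_0|\le4R$. Thus, for $u+iv\in\mathbb D_{2R}$,
$$|W(u+iv)|\ge\nu^3\prod_{j=1}^m\frac{|u-\mathrm{Re}\,a_j|}{16R}.$$
By (5.2), some grid point $u$ makes the right side at least $\nu^3(64e)^{-m}\ge\nu^{11}$. For the last statement, consider $W(i\xi)$. ∎

### 5.2. Lemma for kernels of rank two

This lemma is a local and quantitative form of uniqueness from two parallel lines.

**Lemma 5.3.** *There is an absolute $\theta\in(0,1)$ with the following property. Let $R$ be a positive integer and $K(\xi,\zeta)=f_1(\xi)g_1(\zeta)+f_2(\xi)g_2(\zeta)$. Assume that $g_1,g_2$ are entire, and that $f_1,f_2$ are exponential sums with at most $R$ exponents in total, all in $[-2\pi,2\pi]$. If $|K|\le M$ on $\mathbb D_{18R}^2$, and $|K(\zeta,\zeta)|,|K(\zeta+i,\zeta)|\le\sigma$ on $\mathbb D_{2R}$, then*
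$$\max_{\mathbb D_R^2}|K|\le M^{1-\theta}(5R\sigma)^\theta.$$

*Proof.* Normalize $M=1$. Let the maximum be $\alpha=|K(\xi_*,\zeta_*)|>0$, and put $U=K(\cdot,\zeta_*)$ and $V=K(\xi_*,\cdot)$.

By Lemma 5.2, $|U|\ge\alpha^{11}$ on a vertical segment and $|V|\ge\alpha^{11}$ on a horizontal one. These segments meet in $\mathbb D_{2R}$. Applying the lemma to $UV$, we find $u\in[0,R]$ such that $|UV|\ge\nu:=\alpha^{242}$ at all the points $\xi_j=u+ij$, $0\le j\le R$.

Let $W=K(\cdot,u)$. Since $K$ has rank at most two,
$$\det\begin{pmatrix}K(\xi_j,\xi_j)&U(\xi_j)&W(\xi_j)\\K(\xi_{j+1},\xi_j)&U(\xi_{j+1})&W(\xi_{j+1})\\V(\xi_j)&U(\xi_*)&W(\xi_*)\end{pmatrix}=0.$$
Expanding along the first column gives
$$\left|\frac{W(\xi_{j+1})}{U(\xi_{j+1})}-\frac{W(\xi_j)}{U(\xi_j)}\right|\le\frac{4\sigma}{\nu^2}.$$
Since $|W(\xi_0)|=|K(u,u)|\le\sigma$, we get $\max_j|W(\xi_j)|\le5R\sigma/\nu^2$.

On the other hand, $|W(\xi_*)|=|V(u)|\ge\nu$. If $R\ge\frac32\log(1/\nu)$, the last statement of Lemma 5.2 with $N=R$ gives $\max_j|W(\xi_j)|\ge\nu^{11}$. Otherwise, (5.1) gives $\max_j|W(\xi_j)|\ge e^{-CR}\nu\ge\nu^C$. In both cases $\alpha^C\le5R\sigma$. ∎

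### 5.3. Lemma for exponents of bounded density

The proof below uses the canonical-product method of the classical theory of exponential sums [15].

**Lemma 5.4.** *There is an absolute $C_1\ge12$ with the following property. Let $\Lambda\subset[0,\infty)$ be finite, with at most $2p$ elements below $p$ for every positive integer $p$. Then there is $\beta\in[\frac14,\frac34]\setminus\Lambda$, depending only on $\Lambda$, such that the following holds.*

*Let $f(\xi)=\sum_{\lambda\in\Lambda}b_\lambda e^{i\lambda\xi}$ satisfy $|f|\le1$ on $\mathbb D_{3C_1}$. Split $f$ into its low part $f^-$, with $\lambda<\beta$, and its high part $f^+$, with $\lambda>\beta$. Then, for $\xi=u+iv$ with $v\ge C_1\log(2+|u|)$,*
$$|f^+(\xi)|\le e^{-v/8},\qquad|f^-(\xi)|\le C(1+|\xi|).$$

*Proof.* At most two exponents lie below $1$. Hence one of $\frac14,\frac12,\frac34$ is at distance at least $\frac18$ from $\Lambda$; call it $\beta$. Then $|\lambda-\beta|\ge(\lambda+1)/16$ for all $\lambda\in\Lambda$.

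In increasing order, the exponents satisfy $\lambda_j+1\ge j/2$. Define
$$\Pi(z)=\prod_j\Big(1-\frac{(z+1)^2}{(\lambda_j+1)^2}\Big),\qquad G(z)=\sum_\lambda\frac{b_\lambda}{z-\lambda}.$$
The product formula for $\sinh$ gives $|\Pi(z)|\le e^{2\pi|z+1|}$.

*An upper bound for $\Pi G$.* Write $(\Pi(z)-\Pi(w))/(z-w)=\sum_mq_m(z)w^m$. This quotient is at most $Ce^{2\pi(|z|+|w|)}$ in modulus. With the convention $0^0=1$, Cauchy's estimates give
$$|q_m(z)|\le Ce^{2\pi|z|}\frac{(2\pi e)^m}{m^m},\qquad |f^{(m)}(0)|\le\frac{m^m}{36^m}.$$
Since $\Pi$ vanishes on $\Lambda$,
$$|\Pi(z)G(z)|=\Big|\sum_mq_m(z)\,i^{-m}f^{(m)}(0)\Big|\le Ce^{2\pi|z|}.$$

*The high part.* Put $\kappa=1/(1+|u|)$, and consider the two rays $z=\beta+\tau(1\pm i\kappa)$, $\tau\ge0$. On them, every factor of $\Pi$ has modulus at least
$$\frac{|z-\lambda|}{\lambda+1}\ge\frac{\kappa|\lambda-\beta|}{2(\lambda+1)}\ge\frac\kappa{32}.$$
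The factors with $j>4|z+1|$ have a product of modulus at least
$$\exp\Big(-8|z+1|^2\sum_{j>4|z+1|}j^{-2}\Big)\ge e^{-4|z+1|}.$$
It follows that $|G(z)|\le(2+|u|)^{C(1+\tau)}$ on the rays.

In the sector between the rays, $|e^{iz\xi}|\le e^{-v/4-\tau(v-1)}$, where $\tau=\mathrm{Re}\,z-\beta$. The residues of $G(z)e^{iz\xi}$ in this sector sum to $f^+(\xi)$. Therefore
$$|f^+(\xi)|\le\int_0^\infty(2+|u|)^{C(1+\tau)}e^{-v/4-\tau(v-1)}\,d\tau\le e^{-v/8}$$
once $C_1$ is large. This fixes $C_1$.

*The low part.* On the unit disc about $\xi_*=2iC_1$ we have $|f^-|\le|f|+|f^+|\le2$. Hence $f^-$ and its derivative are at most $2$ in modulus at $\xi_*$. If $f^-$ has two exponents $\lambda,\lambda'\in[0,1)$, then
$$f^-(\xi_*+w)=f^-(\xi_*)e^{i\lambda w}+\big((f^-)'(\xi_*)-i\lambda f^-(\xi_*)\big)\frac{e^{i\lambda'w}-e^{i\lambda w}}{i(\lambda'-\lambda)}.$$
This is at most $C(1+|w|)$ in modulus for $\mathrm{Im}\,w\ge-2C_1$. With fewer than two exponents, the second term is absent. ∎
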